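# A Sharp Learning Rate Threshold for Global Alpha-divergence Minimisation over Smooth Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daudel, Douc and Roueff showed how to update the weights and the components of a mixture simultaneously while decreasing the $\alpha$-divergence, for $\alpha\in[0,1)$. We ask whether their gradient-based algorithm reaches the best mixture when it is given exact integrals and infinitely many components. We take a constant learning rate for the weights, a common rate $\gamma n^{-b}$ with $\gamma\in(0,1)$ for the components, and an initial mixing density with a Gaussian lower bound. Over kernels whose log-likelihood ratios are bounded together with two derivatives, global convergence holds for every kernel and target if and only if $b\ge1$. For $b<1$ we construct a well-specified $C^\infty$ model, which is not analytic, in which an open set of initial mixtures circles forever at a suboptimal level. For Gaussian mixtures with fixed covariance and boundedly supported targets, we prove global convergence when $b=1$ and $\gamma<1/2$. Finally, two component-wise choices of rates come within $O(\log N/N)$ of the best mixture with parameters in a given cube of $\mathbb R^d$, using $N$ steps and about $N^{d+2}$ random components.

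## 1 Introduction

Mixtures are a natural variational family for multimodal posteriors. When their components are fixed, minimising an $\alpha$-divergence over the weights is a convex problem, which the Power Descent is designed to solve (Daudel, Douc and Portier, 2021; Daudel and Douc, 2021). Daudel, Douc and Roueff (2023), hereafter DDR, let the components move as well and proved that the divergence still decreases. They left open the convergence of their schemes, the comparison with Gradient Descent, and the use of a separate learning rate for each component.

With few components, local minima are to be expected. The more basic question is whether enough components remove them. The objective is convex in the mixing distribution, so at any suboptimal mixture there are locations where a component would gain weight. If components start everywhere, this suggests that the algorithm cannot stall. For related dynamics the argument does show that the limit is optimal *provided that the iterates converge* (Chizat and Bach, 2018; Rotskoff et al., 2019; Chizat, 2022; Yan, Wang and Rigollet, 2024).

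We show that for the algorithm of DDR such a proviso cannot be dropped, and we identify the polynomial schedules that make it unnecessary.

- Section 2 sets out the algorithm, our assumptions and three lemmas.
- Section 3 establishes the threshold. Theorem 1 gives a smooth model in which rates of order $n^{-b}$, $b<1$, fail from an open set of initial mixtures. Theorem 2 proves global convergence for rates $O(1/n)$. It covers bounded kernels and, under restrictions on the target and on the constant, Gaussian location mixtures.
- Section 4 gives a finite-time guarantee for finitely many components when the rates differ between components. It applies to the Rényi Gradient Descent update.
- Section 5 compares these results with earlier work.

## 2 Notation and Optimisation Problem

Let $p$ be a probability density on a measured space $(\mathsf Y,dy)$; the algorithm does not use its normalising constant. Let $k(\theta,\cdot)$, $\theta\in\mathbb R^d$, be positive probability densities, and set $\mu k=\int k(\theta,\cdot)\mu(d\theta)$ for a probability measure $\mu$. Fix $\alpha\in[0,1)$ and put $\beta=1-\alpha$. We minimise

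$$R(\mu)=-\frac1\alpha\log\int(\mu k)^\alpha p^\beta\,dy\quad(\alpha>0),\qquad R(\mu)=\int p\log\frac p{\mu k}\,dy\quad(\alpha=0).$$

The objective $\Psi_\alpha$ of DDR equals $(1-e^{-\alpha R})/(\alpha\beta)$ for $\alpha>0$ and $R$ for $\alpha=0$, so the two problems are equivalent. Write $R^\star=\inf_\mu R(\mu)$.

**(A1)** We have $R(\delta_0)<\infty$, and one of the following holds.

- (a) The function $\log(k(\theta,y)/k(0,y))$ is $C^2$ in $\theta$. It is bounded, its gradient is bounded, and its Hessian has norm at most $1$.
- (b) $k(\theta,y)=\mathcal N(y;\theta,I_d)$ and $p$ has bounded support.
- (c) $k(\theta,y)=\mathcal N(y;\theta,I_d)$ and $\alpha>0$.

The bound $1$ in (a) only fixes the scale of $\theta$.

**(A2)** The initial distribution has a density bounded below by $ce^{-C|\theta|^2}$ for some $c,C>0$.

Define

$$D_\mu(\theta)=\int k(\theta,y)\Big(\frac{p}{\mu k}\Big)^\beta(y)\,dy,\qquad f_\mu=\log\frac{D_\mu}{\mu(D_\mu)},\qquad\tilde\mu=e^{f_\mu}\mu .$$

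Let $r_{\mu,\theta}$ and $r_\mu$ be the probability densities proportional to $k(\theta,\cdot)(p/\mu k)^\beta$ and $(\mu k)^\alpha p^\beta$. Then $r_\mu=\int r_{\mu,\theta}\,\tilde\mu(d\theta)$ and

$$\nabla f_\mu(\theta)=\mathbb E_{r_{\mu,\theta}}[\nabla\log k],\qquad\nabla^2f_\mu(\theta)=\mathbb E_{r_{\mu,\theta}}[\nabla^2\log k]+\mathrm{Cov}_{r_{\mu,\theta}}(\nabla\log k)\succeq-I_d.\tag{1}$$

For $\mu_n=\sum_{j\le J}\lambda_{j,n}\delta_{\theta_{j,n}}$, write $f_n=f_{\mu_n}$. Given $\eta\in(0,1]$ and $\gamma_{j,n}\in[0,1]$, we study

$$\lambda_{j,n+1}\propto\lambda_{j,n}e^{\eta f_n(\theta_{j,n})},\qquad\theta_{j,n+1}=\theta_{j,n}+\gamma_{j,n}\nabla f_n(\theta_{j,n}).\tag{2}$$

This is Algorithm 2 of DDR with $\kappa_n=0$ and smoothness index $D_{\mu_n}(\theta_{j,n})/\beta$. For the Gaussian kernel it coincides with their maximisation update of the means.

With a common rate $\gamma_{j,n}=\gamma_n$, the iteration makes sense for any $\mu_1$:

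$$\mu_{n+1}=(T_n)_\#\frac{e^{\eta f_n}\mu_n}{\mu_n(e^{\eta f_n})},\qquad T_n=\mathrm{id}+\gamma_n\nabla f_n.\tag{3}$$

We call the trajectory $(\theta_n)$ of a component a *particle*. Jensen's inequality gives $\mu_n(e^{\eta f_n})\le1$. Hence step $n$ multiplies the weight of a particle by at least $e^{\eta f_n(\theta_n)}$, and

$$\int\exp\Big(\eta\sum_{i=n}^{n'}f_i(\theta_i)\Big)\mu_n(d\theta_n)\le1,\qquad n\le n'.\tag{4}$$

The first lemma is the monotonicity argument of DDR, keeping track of the size of the decrease.

**Lemma 1.** *Assume (A1). If one step takes $\mu$ to $\mu'$, with a rate $\gamma\in[0,1]$ that may depend on the component, then*

$$R(\mu)-R(\mu')\ge\eta\,\mathrm{KL}(\tilde\mu\|\mu)+\tfrac12\int\gamma|\nabla f_\mu|^2d\tilde\mu .$$

*Proof.* For any two mixing distributions,

$$R(\mu')-R(\mu)=-\frac1\alpha\log\mathbb E_{r_\mu}\Big[\Big(\frac{\mu'k}{\mu k}\Big)^\alpha\Big]\le\mathbb E_{r_\mu}\Big[\log\frac{\mu k}{\mu'k}\Big],\tag{5}$$

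and the outer terms are equal when $\alpha=0$. Draw $\theta\sim\tilde\mu$ and then $y\sim r_{\mu,\theta}$. Let $\theta'$ be the updated parameter, $w$ the factor applied to its weight, and $X=\log(wk(\theta',y)/k(\theta,y))$.

We have $\mathbb E[e^X\mid y]=\mu'k(y)/\mu k(y)$. Thus $X_+$ is integrable, and (5) gives $R(\mu)-R(\mu')\ge\mathbb EX$. By (1) and $\nabla^2\log k\succeq-I_d$,

$$\mathbb E[X\mid\theta]\ge\eta f_\mu(\theta)+(\gamma-\gamma^2/2)|\nabla f_\mu(\theta)|^2 .$$

Integrating against $\tilde\mu$ concludes the proof. ∎

**Lemma 2.** *Assume (A1). Let $\mu,\zeta$ be probability measures, with $\zeta$ compactly supported in case (c). Set $g=\log(\zeta k/\mu k)$ and*

$$\Delta(\theta)=\log\mathbb E_{r_{\zeta,\theta}}[e^{\beta g}]-\beta\,\mathbb E_{r_{\zeta,\theta}}[g]\ge0 .$$

*Then $\int f_\mu\,d\tilde\zeta\ge R(\mu)-R(\zeta)+\int\Delta\,d\tilde\zeta$.*

*Proof.* Since $\mu(D_\mu)=e^{-\alpha R(\mu)}$,

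$$f_\mu(\theta)-f_\zeta(\theta)=\Delta(\theta)+\beta\,\mathbb E_{r_{\zeta,\theta}}[g]+\alpha(R(\mu)-R(\zeta)).$$

Integrate against $\tilde\zeta$. Then use $\int f_\zeta\,d\tilde\zeta\ge0$, and $\mathbb E_{r_\zeta}[g]\ge R(\mu)-R(\zeta)$ from (5). ∎

**Lemma 3.** *Assume (A1) and let $M<\infty$. Uniformly over $\{R(\mu)\le M\}$, the functions $f_\mu$ and $\nabla f_\mu$ are bounded on compact sets. In cases (a) and (b), $\log(\mu k/k(0,\cdot))$ is also uniformly bounded on $\{p>0\}$.*

*Proof.* Case (a) is immediate.

In case (b), $R(\mu)\le M$ forces $\mu k\ge c$ somewhere on the support of $p$. So $\mu$ gives mass at least $c/2$ to a fixed ball, and $\mu k$ is bounded below on the whole support. The remaining bounds follow from (1).

In case (c), Hölder's inequality gives $e^{-\alpha M}\le(\int_B\mu k)^\alpha+(\int_{B^c}p)^\beta$ for every ball $B$. Again a fixed ball has $\mu$-mass bounded below, so $ce^{-|y|^2/2-C|y|}\le\mu k(y)\le1$. For bounded $\theta$ it follows that

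$$c\le D_\mu(\theta)\le C\int e^{C|y|-\alpha|y|^2/2}p^\beta\,dy<\infty .$$

Thus $f_\mu$ is locally bounded. So is its gradient, because $f_\mu+|\cdot|^2/2$ is convex. ∎

## 3 A Threshold for a Common Learning Rate

### 3.1 Failure of Global Convergence

**Theorem 1.** *Let $\alpha\in[0,1)$. There is a model satisfying (A1)(a), with $d=2$, a six-point space $\mathsf Y$, a $C^\infty$ kernel and a target that is a mixture of two of its components, for which $R^\star=0$ and the following holds with a constant $R_0>0$.*

*Let $\eta\in(0,1]$ and $b\in[0,1)$. Let $\gamma_n\in(0,1]$ be such that $n^b\gamma_n$ is bounded above and away from $0$. Then there is a weakly open neighbourhood $\mathcal U$ of a measure $\frac12\delta_{\theta_+}+\frac12\delta_{\theta_-}$ such that, for every $\mu_1\in\mathcal U$, the iterates (3) satisfy*

$$\lim_{n\to\infty}R(\mu_n)=R_0 .$$

*The sequence $(\mu_n)$ does not converge: its limit points form a circle of two-point measures.*

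The proof is in Appendix A. Three comments are in order.

- *More components do not help.* For small $\tau>0$, the distribution $\frac12\mathcal N(\theta_+,\tau^2I_2)+\frac12\mathcal N(\theta_-,\tau^2I_2)$ lies in $\mathcal U$ and satisfies (A2). Draw $J$ components from it and give them equal weights. By Hoeffding's inequality, the resulting mixture lies in $\mathcal U$ with probability at least $1-Ce^{-cJ}$.
- *The mechanism.* Two clusters of components slowly travel around a closed curve of stationary mixtures. They take turns attracting and repelling nearby particles. Particles near the repelling cluster gain weight, as Lemma 2 requires. Before that gain matters, the cluster turns attractive and absorbs them.
- *The components can be Gaussian when $\alpha=0$,* as the following example shows.

**Example 1 (Smoothly parameterised Gaussian means).** Take $\alpha=0$ and replace $p$ by the empirical measure of the six standard basis vectors $y_i$ of $\mathbb R^6$. Then (3) is a likelihood ascent.

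The density $\mathcal N(y_i;m,I_6)$ is a constant times $\exp(m_i-|m|^2/2)$, and these six functions form a local diffeomorphism at $m=0$. The kernel of Theorem 1 can be taken uniformly as close to $1/6$ as we wish. Hence a $C^\infty$ map $m:\mathbb R^2\to\mathbb R^6$ makes $\mathcal N(y_i;m(\theta),I_6)$ a constant multiple of $k(\theta,i)$. The iterates for this Gaussian mixture are exactly those of Theorem 1, so the likelihood stays bounded away from its maximum.

### 3.2 Global Convergence

**Theorem 2.** *Let $\alpha\in[0,1)$ and $\eta\in(0,1]$, let $\mu_1$ satisfy (A2), and let $(\gamma_n)$ be non-increasing in $[0,1)$. Assume either*

1. *(A1)(a) and $\sup_nn\gamma_n<\infty$, or*
2. *(A1)(b) and $\limsup_nn\gamma_n<1/2$.*

*Then the iterates (3) satisfy $R(\mu_n)\to R^\star$. If $\mu^J_n$ denotes the iterates started from the empirical measure of $J$ independent draws from $\mu_1$, then $\lim_{J\to\infty}\lim_{n\to\infty}R(\mu_n^J)=R^\star$ almost surely.*

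The proof is in Appendix B. We assume neither that the iterates converge nor that a minimiser is unique or non-degenerate. The theorem allows $\sum_n\gamma_n=\infty$, so the components need not stay near their initial positions. Theorems 1 and 2 together give the threshold.

**Corollary 1.** *Let $\alpha\in[0,1)$, $\eta\in(0,1]$ and $\gamma_n=\gamma n^{-b}$ with $\gamma\in(0,1)$ and $b\ge0$. Then $R(\mu_n)\to R^\star$ for every model satisfying (A1)(a) and every $\mu_1$ satisfying (A2) if and only if $b\ge1$.*

## 4 Component-wise Learning Rates

In Theorem 1, every particle near a cluster is swept into it. Keeping a few particles slow prevents this, even if the others move at a constant rate. We consider two rules.

- **Random rates:** $\gamma_{j,n}=\gamma_j$, drawn once, independently and uniformly on $(0,1)$.
- **Rényi Gradient Descent (RGD):** $\gamma_{j,n}=\gamma\lambda_{j,n}e^{f_n(\theta_{j,n})}$ with $\gamma\in(0,1]$. For the Gaussian kernel this is the RGD update of DDR.

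**Theorem 3.** *Assume (A1), and let $\eta\in(0,1]$ and $\rho>0$. Run (2) with either rule, from equal weights and $J$ independent draws from a distribution satisfying (A2). There is a constant $C$, independent of $N$, $J$ and $\delta$, with the following property. If $N\ge2$, $\delta\in(0,1)$ and $J\ge CN^{d+2}\log(N/\delta)$, then with probability at least $1-\delta$,*

$$R(\mu_n)\le\inf\{R(\zeta):\zeta([-\rho,\rho]^d)=1\}+C\,\frac{\log N}N\qquad\text{for all }n\ge N.$$

*Proof.* Cut $[-\rho,\rho]^d$ into $N^d$ equal cells. Call component $j$ slow if $\sum_{n\le N}\gamma_{j,n}\le1/N$.

By Chernoff's bound, with probability at least $1-\delta$ each cell initially contains at least $cJN^{-d}$ components and, under the first rule, at least $cJN^{-d-2}$ components with $\gamma_j\le N^{-2}$. Under the second rule $\sum_j\gamma_{j,n}\le1$, so at most $N^2$ components are not slow. In both cases, each cell contains slow components of total initial weight at least $cN^{-d-2}$.

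On this event $R(\mu_1)\le C$. By Lemmas 1 and 3, $|\nabla f_n|\le C_1$ on the unit neighbourhood of the cube, for all $n$. We may assume $N\ge C_1$, since the claim is otherwise trivial. A slow component then moves by at most $C_1/N$ during the first $N$ steps. So (4) gives, for every $\theta$ in the cube,

$$cN^{-d-2}\exp\Big(\eta\sum_{n\le N}f_n(\theta)-C\Big)\le1 .$$

Take logarithms and integrate against $\tilde\zeta$. Lemma 2 yields $\sum_{n\le N}(R(\mu_n)-R(\zeta))\le C\log N$, and $R(\mu_n)$ is non-increasing. ∎

For Gaussian location mixtures with $\alpha\in(0,1)$, Theorem 3 holds for every target density. It also bears on the comparison with Gradient Descent. In the model of Theorem 1, from the same random initialisation, the limiting error of RGD tends to $0$ in probability as $J\to\infty$. With a constant common rate it tends to $R_0$.

## 5 Related Work

### 5.1 Algorithms with Fixed Components

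The case $\gamma_n=0$ is the Power Descent (Daudel, Douc and Portier, 2021; Daudel and Douc, 2021). For $\alpha=0$ and $\eta=1$, its global convergence and the telescoping argument behind it go back to Csiszár and Tusnády (1984). Theorem 1 shows that moving the components can destroy global convergence, although the objective still decreases at every step.

### 5.2 Optimisation over Measures

Iteration (3) combines transport with reweighting, like the dynamics of Chizat and Bach (2018), Rotskoff et al. (2019), Chizat (2022) and Yan, Wang and Rigollet (2024). Their general optimality theorems assume that the trajectory converges.

Unconditional results use additional structure. Chizat (2022) assumes a sparse non-degenerate minimiser and a small, problem-dependent ratio of learning rates. Our proof of Theorem 3 follows his idea of comparing with nearly motionless particles. De Castro, Gadat and Marteau (2026) add a step that creates particles. For Gaussian mixtures fitted to finitely many observations, Wang et al. (2026) prove convergence of the measure-valued iterates and exhibit finite-particle runs with suboptimal limits.

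To our knowledge, Theorem 1 is the first example for dynamics of this kind in which a smooth measure-valued iteration cycles at a suboptimal level from an open set of initial measures. Spiral potentials with non-convergent gradient trajectories are classical (Palis and de Melo, 1982; Absil, Mahony and Andrews, 2005). A spiral alone does not suffice here, because reweighting would favour particles further down it. The two alternating clusters remove those particles. Random learning rates for individual units were proposed for neural networks by Blier, Wolinski and Ollivier (2019).

### 5.3 Population EM

For the Gaussian kernel with $\alpha=0$ and $\eta=\gamma_n=1$, iteration (2) is population EM, which is also the idealised M-PMC algorithm of Cappé et al. (2008). Spurious local optima exist when the weights are fixed (Jin et al., 2016). Global convergence is known for an over-parameterised gradient variant on well-separated mixtures (Zhou et al., 2025), and for univariate mixtures with free weights (arXiv:2612.34252). Theorems 2 and 3 restrict the rates and use many components. In exchange, they allow any dimension, positive $\alpha$, and targets outside the model.

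## 6 Conclusion

For smooth mixture models, monotonicity and unlimited over-parameterisation do not guarantee a globally optimal approximation. Among polynomial schedules with a common component rate, the guarantee holds over the class (A1)(a) exactly when that rate is $O(1/n)$. Component-wise rates give a finite-time guarantee without slowing every component.

Our counterexample is not analytic. We leave open whether unconstrained Gaussian location mixtures can cycle for a continuous target and a constant rate. Theorem 2 gives no convergence rate, Theorem 3 requires a number of components exponential in $d$, and we do not treat Monte Carlo errors or covariance updates.

## Appendix A Proof of Theorem 1

Identify $\mathbb R^2$ with $\mathbb C$. Let $\mathsf Y=\{1,\dots,6\}$ with counting measure, let $p$ be uniform, and let $e_1,\dots,e_5$ be an orthonormal basis of the zero-sum vectors. View $R$ as a function of $q=\mu k$, and set $H(q)=(p/q)^\beta/\langle q,(p/q)^\beta\rangle$. For zero-sum $w$,

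$$e^{f_\mu(\theta)}=\langle k(\theta),H(\mu k)\rangle,\qquad dR_q(w)=-\langle w,H(q)\rangle,\qquad R(p+w)=3\beta|w|^2+O(|w|^3).\tag{6}$$

### A.1 Construction of the Model

**The spiral.** For $|x|>1$, let $\varphi$ be an argument of $x$, and put $\omega=1/(|x|-1)$ and $\psi=\omega-\varphi$. Choose a smooth $\sigma$ such that $\sigma(s)-s$ is $2\pi$-periodic and $\sigma(s)=-s^2/2$ on $[-1,1]$. Let $U(s)=e^{-\sqrt s}$ and $u=-U'$. For large $\omega$, define

$$V_0(x)=U(\varphi+\sigma(\psi)).$$

This does not depend on the choice of argument. Each derivative of $V_0$ is bounded by a power of $\omega$ times $e^{-\sqrt\omega}$. Hence $V_0$ extends to a smooth function $\mathbb C\to[0,1]$ that vanishes on the closed unit disc.

**The fitted densities.** For small $v\in\mathbb R^5$, let $h(v)=\mathbf 1+\sum_iv_ie_i$, and let $q(v)$ be the probability vector proportional to $h(v)^{-1/\beta}$. Then $H(q(v))$ is proportional to $h(v)$, and $R(q(v))=|v|^2/(12\beta)+O(|v|^3)$. For small $\varepsilon>0$, set

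$$\ell(x)=\mathrm{Re}\,x\cdot(1,\mathrm{Re}\,x,\mathrm{Im}\,x,|x|^2),\qquad A=\frac{\varepsilon^2}{12\beta},\qquad R_0=25A,\qquad V=AV_0 .$$

On the annulus $\frac12\le|x|\le\frac32$ we have $|\ell|^2<19$. The function $A^{-1}R(q(\varepsilon\ell(x),\varepsilon t))$ extends smoothly to $\varepsilon=0$, where it equals $|\ell(x)|^2+t^2$. By the implicit function theorem there is $t(x)\in[2,6]$, smooth in $(x,\varepsilon)$, such that

$$R\big(q(\varepsilon\ell(x),\varepsilon t(x))\big)=R_0+V(x).$$

Let $\chi$ be a smooth cutoff, supported inside the annulus and equal to $1$ near the unit circle. Define

$$Q(x)=p+\chi(x)\big[q(\varepsilon\ell(x),\varepsilon t(x))-p\big].$$

Then $\|Q-p\|_{C^2}=O(\varepsilon)$.

**The kernel.** The conformal maps $\Phi_\pm(z)=\pm10+e^{\pm z/2}$ are injective on $\{|z|\le4\}$ and have disjoint images. They satisfy $|\Phi_\pm'(z)|^2=\frac14e^{\pm\mathrm{Re}\,z}$. We call $\mathcal C_\pm=\Phi_\pm(\{|z|\le3\})$ the *cores*. For small $\kappa>0$, set

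$$w(z)=\kappa\big(|z|^2e_1-2\,\mathrm{Re}\,z\;e_2-2\,\mathrm{Im}\,z\;e_3+e_4\big).$$

Let $\chi_1$ be smooth with values in $[0,1]$, equal to $1$ for $|z|\le3$ and to $0$ for $|z|\ge3.5$. Let $P$ be smooth and non-decreasing, with $P=0$ on $[0,2]$, $P(3)=11$, $P'(3)=5$ and $P=12$ on $[3.5,\infty)$. Define

$$k(\Phi_\pm(z))=Q(z)\pm\chi_1(z)w(z)-\kappa P(|z|)e_5,\qquad|z|\le4,$$

and $k=p-12\kappa e_5$ elsewhere. This kernel is smooth. Fix $\kappa$ so small that (A1)(a) holds for all small $\varepsilon$. Since $p=\frac12k(\Phi_+(0))+\frac12k(\Phi_-(0))$, we have $R^\star=0$.

For $x$ near the unit circle, let $f^x$ denote $f_\mu$ when $\mu k=Q(x)$. By (6),

$$e^{f^x(\Phi_\pm(z))}=1+B(z,x)+\varepsilon\kappa c_x\Big[\pm\chi_1(z)\,\mathrm{Re}\,x\;|z-x|^2-t(x)P(|z|)\Big],\tag{7}$$

where $c_x=1+O(\varepsilon)$ and $B(z,x)=\langle Q(z)-Q(x),H(Q(x))\rangle$. Moreover,

$$B(x,x)=0,\qquad\nabla_zB(x,x)=-\nabla V(x),\qquad\|B(\cdot,x)\|_{C^2}=O(\varepsilon^2).\tag{8}$$

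Now let $|x|=1$, so that $\nabla V(x)=0$, and write $F_\pm=f^x\circ\Phi_\pm$. For small $\varepsilon$, formulas (7) and (8) give the following properties, with constants independent of $\varepsilon$.

- **(P1)** $f^x\le-c\varepsilon$ outside the cores. Indeed, for $|z|\ge3$ the bracket in (7) is at most $4.5^2-22<0$.
- **(P2)** On $|z|=3$ the radial derivative of $F_\pm$ is at most $-c\varepsilon$. Indeed, that of the bracket is at most $8-10$.
- **(P3)** If $\pm\mathrm{Re}\,x\le-\frac12$ and $|z|\le3$, then $(z-x)\cdot\nabla F_\pm(z)\le-c\varepsilon|z-x|^2$ and $|\nabla F_\pm(z)|\le C\varepsilon|z-x|$. The term in $P$ has the right sign because $(z-x)\cdot z\ge0$ for $|z|\ge2$.
- **(P4)** $\nabla^2f^x(\Phi_\pm(x))=2\varepsilon\kappa|\Phi'_\pm(x)|^{-2}\big(\pm\mathrm{Re}\,x\;I_2+O(\varepsilon)\big)$.

By conformality, the step $\theta\mapsto\theta+\gamma\nabla f^x(\theta)$ reads

$$z\mapsto z+\gamma|\Phi_\pm'(z)|^{-2}\nabla F_\pm(z)+O(\gamma^2|\nabla F_\pm(z)|^2).\tag{9}$$

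We now fix $\varepsilon$ small. Constants may from here on depend on $\varepsilon$, except where $\varepsilon$ is displayed.

### A.2 Mixtures with Two Components

For $\xi=(\theta_+,\theta_-,\lambda)\in\mathbb R^5$, let $G(\xi)=R(\lambda k(\theta_+)+(1-\lambda)k(\theta_-))$. Let

$$\iota(x)=(\Phi_+(x),\Phi_-(x),\tfrac12),\qquad g=|\Phi'_+|^2+|\Phi_-'|^2,$$

so that $D\iota^\top D\iota=gI_2$. Near the image of the unit circle, write $\xi=\iota(x)+v$ with $v$ normal to the surface $\iota$. This defines a smooth function $x=x(\xi)$ that does not depend on $\lambda$. Put

$$W(\xi)=G(\xi)-R_0-V(x),\qquad\Lambda=|\nabla V(x)|+|\nabla^2V(x)|.$$

**Lemma 4.** *There is a neighbourhood $\mathcal O$ of $\iota(\{|x|=1\})$ on which the following hold, where $\xi'$ is the image of $\xi$ under (2) with common rate $\gamma\le1$.*

1. $c|v|^2-C\Lambda^2\le W\le C(|\nabla G|^2+\Lambda^2)$.
2. $G(\xi')\le G(\xi)-c\gamma|\nabla G(\xi)|^2$ *and* $|\xi'-\xi|\le C(|v|+\Lambda)$.
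3. $x(\xi')-x=-2\gamma\nabla V(x)/g(x)+O(\gamma(|v|+\Lambda)^2)$.

*Proof.* Write $\lambda_+=\lambda$ and $\lambda_-=1-\lambda$, and let $f$ correspond to the mixture $\xi$. By (6),

$$\nabla_{\theta_\pm}G=-\lambda_\pm e^{f(\theta_\pm)}\nabla f(\theta_\pm),\qquad\partial_\lambda G=e^{f(\theta_-)}-e^{f(\theta_+)}.\tag{10}$$

At $\iota(x)$ the mixture density is $Q(x)$, so $G\circ\iota=R_0+V$. By (7) and (8), $(\nabla G)\circ\iota$ is a smooth matrix function times $\nabla V$. Consequently,

$$|\nabla G(\iota(x))|+|\nabla^2G(\iota(x))D\iota(x)|\le C\Lambda.\tag{11}$$

When $|x|=1$ we have $\Lambda=0$, so tangent vectors lie in the kernel of $\nabla^2G(\iota(x))$.

The curves $(\Phi_+(x+sa),\Phi_-(x-sa),\frac12+sl)$, with $a\in\mathbb C$ and $l\in\mathbb R$, span a complement of the tangent space. Along such a curve the density is

$$Q+s(Dw\,a+2lw)+s^2\big(\tfrac12D^2Q(a,a)+2l\,DQ\,a\big)+O(s^3).$$

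The $e_2,e_3,e_4$ coordinates show that $|Dw\,a+2lw|^2\ge c\kappa^2(|a|^2+l^2)$. Both $dR_{Q(x)}$ and the derivatives of $Q$ are $O(\varepsilon)$. So the second derivative of $G$ along the curve is at least $(c\kappa^2-C\varepsilon^2)(|a|^2+l^2)$.

Thus $\nabla^2G$ is positive definite on normal vectors. Taylor's formula and (11) give

$$c|v|^2-C\Lambda^2\le W\le C(|v|^2+\Lambda^2),\qquad c|v|-C\Lambda\le|\nabla G|\le C(|v|+\Lambda).$$

This proves the first claim. The second follows from Lemma 1, Pinsker's inequality and (10).

For the third, (10) gives $\theta_\pm'-\theta_\pm=-2\gamma(1+O(|v|))\nabla_{\theta_\pm}G$. We also have $Dx(\xi)=g^{-1}D\iota^\top+O(|v|)$. Finally, (11) gives $D\iota^\top\nabla G(\xi)=\nabla V(x)+O(\Lambda|v|+|v|^2)$. Combining these three expansions proves the claim. ∎

### A.3 General Initial Mixtures

Choose $\delta>0$ small, and then $\varphi_1$ large. Until Step 3, $o(1)$ denotes a quantity that tends to $0$ as $\varphi_1\to\infty$, uniformly in $n$.

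Let $x_1=(1+1/\varphi_1)e^{i\varphi_1}$. Define two reference particles by $\theta_{\pm,1}=\Phi_\pm(x_1)$ and $\theta_{\pm,n+1}=T_n(\theta_{\pm,n})$. Set

$$\xi_n=(\theta_{+,n},\theta_{-,n},\mu_n(\mathcal C_+)),\qquad E_n=\int\min\{1,|\theta-\theta_{+,n}|,|\theta-\theta_{-,n}|\}\,\mu_n(d\theta).$$

For $\mu_1$ weakly close to $\frac12\delta_{\theta_{+,1}}+\frac12\delta_{\theta_{-,1}}$, we prove the following by induction.

- **(H1)** $\xi_n\in\mathcal O$. The point $x_n=x(\xi_n)$ satisfies $|x_n|>1$ and has an argument $\varphi_n\ge\varphi_1$ for which $|\psi_n|\le\delta$.
- **(H2)** $W(\xi_n)\le u_n^{3/2}$, where $u_n=u(\varphi_n)$.
- **(H3)** $E_n\le\gamma_nu_n^2$.

These hold at $n=1$ on a small weak neighbourhood. Suppose that they hold up to time $n$.

**Step 1: the clusters follow the spiral.** The density $\mu_nk$ is within $CE_n$ of that of the two-point mixture $\xi_n$. The reference particles are bounded away from the boundaries of their cores. By smoothness, $\xi_{n+1}=\xi_n'+O(E_n)$.

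By (H1), $\Lambda_n\le C\varphi_n^4u_n$. By (H2) and Lemma 4, $|v_n|\le Cu_n^{3/4}$. Near $x_n$ we have $V=AU(\varphi-\psi^2/2)$. Lemma 4 therefore yields

$$x_{n+1}-x_n=a_n(\nabla\varphi-\psi_n\nabla\psi)+O(\gamma_nu_n^{3/2}),\qquad a_n=\frac{2A\gamma_nu(\varphi_n-\psi_n^2/2)}{g(x_n)}.$$

The vectors $\nabla\varphi$ and $\nabla\omega$ are orthogonal, with lengths $1/|x|$ and $\omega^2$. Since $u$ decays faster than any power,

$$\varphi_{n+1}-\varphi_n=(1+O(\delta))\frac{2A\gamma_nu_n}{g(x_n)},\qquad\psi_{n+1}=(1-a_n\omega_n^4)\psi_n+O(a_n).\tag{12}$$

Here $a_n\omega_n^4=o(1)$ while $\delta\omega_n^4$ is large, so $|\psi_{n+1}|\le\delta$. Also $\xi_{n+1}$ is within $o(1)$ of $\iota(\{|x|=1\})$. This proves (H1) at time $n+1$.

Next, $|V(x_{n+1})-V(x_n)|\le C\gamma_n\varphi_n^4u_n^2$. The first two claims of Lemma 4 give, for some $c\in(0,1)$,

$$W(\xi_{n+1})\le(1-c\gamma_n)W(\xi_n)+C\gamma_n\varphi_n^8u_n^2 .$$

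Since $u_{n+1}^{3/2}\ge(1-C\gamma_nu_n)u_n^{3/2}$, (H2) holds at time $n+1$.

**Step 2: each cluster absorbs its core.** The function $f_n$ is within $o(1)$ in $C^2$ of $f^x$ with $x=e^{i\varphi_n}$. By (P2) and (9), particles near the boundary of a core move inwards. The others move by $O(\varepsilon)$. Hence $T_n(\mathcal C_\pm)\subset\mathcal C_\pm$.

We treat $\mathcal C_+$; for $\mathcal C_-$, shift all angles by $\pi$. Let $I=[2\pi/3,2\pi/3+0.1]$ and $S_n=\sum_{j<n}\gamma_j$.

Suppose that $\varphi_n\in I$ modulo $2\pi$ and that a particle $\Phi_+(z)\in\mathcal C_+$ is farther than $\delta$ from $\theta_{+,n}$. By (P3), (9) and (12), the distance $|z-e^{i\varphi_n}|$ then decreases by at least $c\delta\gamma_n$. By (12), the increase of $S_n$ during one crossing of $I$ tends to infinity with $\varphi_1$. So during each crossing, every particle of $\mathcal C_+$ comes within $\delta$ of $\theta_{+,n}$.

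While the particle is that close, (P4) and (12) show that one step multiplies its distance to the reference particle by at most

$$\exp\Big\{\frac{\varepsilon\kappa}{A}\,\frac{\varphi_{n+1}-\varphi_n}{u_n}\Big(\varrho(\varphi_n)+\frac1{20}\Big)\Big\},\qquad\varrho(\varphi)=\cos\varphi\,\big(1+e^{-2\cos\varphi}\big).\tag{13}$$

Here we used $g/|\Phi_+'|^2=1+e^{-2\mathrm{Re}\,x}$ and the smallness of $\varepsilon$ and $\delta$. We claim that

$$\int_{\varphi'}^{\varphi''}\varrho\le-\frac{\varphi''-\varphi'}4\qquad\text{for }\varphi'\in I,\quad\varphi'\le\varphi''\le\frac{8\pi}3+0.1.\tag{14}$$

On $[2\pi/3,4\pi/3]$ we have $\varrho\le(1+e)\cos\varphi<-1$, which covers $\varphi''\le4\pi/3$. It also gives $\int_{\varphi'}^{4\pi/3}\varrho\le-(1+e)(\sqrt3-0.1)<-6$. On the remaining interval, the positive part of $\varrho$ has integral at most $4$. As $2>(2\pi+0.1)/4$, the claim follows.

Over one turn, $u$ varies by a factor $1+o(1)$, and the angular steps are $o(1)$. Suppose the particle comes within $\delta$ at time $m$. By (14), the product of the factors (13) from $m$ to any time $m'$ up to the start of the next crossing of $I$ is at most $e^{-c(S_{m'}-S_m)}$. The particle therefore stays within $\delta$, and the argument repeats on every later turn.

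Allowing one turn for the first approach, every particle that is in a core at a time $m\le n$ satisfies

$$\min_\pm|\theta_{n+1}-\theta_{\pm,n+1}|\le C\exp\{-c(S_{n+1}-S_m)+C/u_m\}.\tag{15}$$

**Step 3: the remaining mass is negligible.** Now fix $\varphi_1$. By (12), $S_n$ is comparable to $\int_{\varphi_1}^{\varphi_n}ds/u(s)$, and $S_n$ is of order $n^{1-b}$. Also $1/u(\varphi)$ is negligible compared with $\int_{\varphi_1}^\varphi ds/u(s)$ as $\varphi\to\infty$. Hence

$$\varphi_n\to\infty,\qquad\frac1{u_n}=o(n^{1-b})\qquad(n\to\infty),\tag{16}$$

uniformly over trajectories satisfying the induction hypothesis.

Let $m=\lceil(1-\delta_1)n\rceil$ for a small fixed $\delta_1>0$. By (15) and (16), for large $n$ the particles that are in a core at time $m$ contribute at most $e^{-cn^{1-b}}$ to $E_{n+1}$.

Every other particle was outside the cores at all times up to $m$. Since $\mu_j(e^{\eta f_j})$ is arbitrarily close to $1$ for $\varphi_1$ large, (P1) shows that each of those steps multiplied its weight by at most $e^{-c}$. Each later step multiplied it by at most $e^C$. These particles thus have total weight at most $e^{-c(m-1)+C(n+1-m)}$, which is exponentially small in $n$ if $\delta_1$ is small enough.

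It follows that $E_{n+1}\le2e^{-cn^{1-b}}$ for large $n$, whereas $\gamma_{n+1}u_{n+1}^2\ge n^{-3}$ by (16). So (H3) holds at time $n+1$ whenever $n\ge N_0$, where $N_0$ does not depend on $\mu_1$.

For $n<N_0$, we use $E_{n+1}\le CE_n$, which holds because $T_n$ is Lipschitz and the weight factors are bounded. We also have $\varphi_{n+1}\le\varphi_1+N_0$. So (H3) holds at these times if $E_1$ is small enough. This defines $\mathcal U$ and closes the induction.

Finally,

$$R(\mu_n)=R_0+V(x_n)+W(\xi_n)+O(E_n)\to R_0 .$$

The angle $\varphi_n$ tends to infinity with vanishing increments. The limit points of $(\mu_n)$ are therefore the measures $\frac12\delta_{\Phi_+(x)}+\frac12\delta_{\Phi_-(x)}$ with $|x|=1$. ∎

## Appendix B Proof of Theorem 2

Write $q_n=\mu_nk$, $R_n=R(\mu_n)$ and $G_n=\int|\nabla f_n|^2d\tilde\mu_n$. By Lemma 1, $R_n$ decreases to a limit $R_\infty$ and $\sum_n\gamma_nG_n<\infty$.

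Let $\pi$ be the probability density proportional to $k(0,\cdot)^\alpha p^\beta$, and set

$$\mathsf d(n,j)=\|\log q_n-\log q_j\|_{L^2(\pi)}.$$

Lemma 3 and (1) give $f_n\le C$ and $\|\nabla^2f_n\|\le C$. In case (a), $f_n$ and $\nabla f_n$ are bounded. In case (b), $f_n(\theta)=-|\theta|^2/2+O(1+|\theta|)$ and $T_n(\theta)=(1-\gamma_n)\theta+\gamma_n\mathbb E_{r_{\mu_n,\theta}}[y]$.

Suppose that $R_\infty>R^\star$. By truncation, there are a compactly supported $\zeta$ and $\delta>0$ with $R_\infty\ge R(\zeta)+2\delta$.

In case (a), let $B=\mathbb R^d$. In case (b), let $B$ be a centred ball that contains the support of $p$ and the unit neighbourhood of the support of $\zeta$, and outside which every $f_n$ is at most $-1$. In both cases $T_n(B)\subset B$ and $\tilde\mu_n(B)\ge\frac12$. The ratios $r_{\mu_n}/\pi$ and $r_{\mu_n,\theta}/\pi$, for $\theta\in B$, are bounded above and away from $0$. In particular,

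$$|f_n-f_j|+|\nabla f_n-\nabla f_j|\le C\,\mathsf d(n,j)\quad\text{on }B.\tag{17}$$

**Step 1: the density changes little over a short window.** Let $m=\lceil\sigma n\rceil$ for a small constant $\sigma>0$. In this step, sums run over $n\le j<n+m$. Put

$$g_j=\log(q_n/q_j),\qquad v_j(\theta)=\mathrm{Var}_{r_{\mu_n,\theta}}(g_j).$$

Uniformly bounded random variables satisfy $\log\mathbb Ee^X\ge\mathbb EX+c\,\mathrm{Var}X$. So Lemma 2 gives

$$\int f_j\,d\tilde\mu_n\ge R_\infty-R_n+c\int v_j\,d\tilde\mu_n.\tag{18}$$

The density $r_{\mu_j,\theta}$ is proportional to $e^{\beta g_j}r_{\mu_n,\theta}$. By (1) and the Cauchy–Schwarz inequality,

$$|\nabla f_j(\theta)|\le a_j(\theta):=|\nabla f_n(\theta)|+C\sqrt{v_j(\theta)}.$$

Consider the particle with $\theta_n=\theta$. Since $m\gamma_n$ is bounded, Grönwall's inequality gives $|\theta_j-\theta|\le C\gamma_n\sum_ia_i(\theta)$. Taylor's formula then gives

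$$\sum_jf_j(\theta_j)\ge\sum_jf_j(\theta)-Cm\gamma_n\sum_ja_j(\theta)^2.\tag{19}$$

By (4), the bound $\tilde\mu_n\le e^C\mu_n$ and Jensen's inequality, the left side of (19) has $\tilde\mu_n$-integral at most $C$. Together with (18), this yields

$$(c-Cm\gamma_n)\sum_j\int v_j\,d\tilde\mu_n\le C+m(R_n-R_\infty)+Cm^2\gamma_nG_n .$$

Fix $\sigma$ so small that $Cm\gamma_n\le c/2$ for large $n$. This is possible because $n\gamma_n$ is bounded.

We have $\int v_j\,d\tilde\mu_n\ge c\,\mathrm{Var}_\pi(g_j)$. The identity in (5) also gives $R_j-R_n=\mathbb E_\pi[g_j]+O(\mathrm{Var}_\pi(g_j)^{1/2})$. Therefore

$$\frac1m\sum_j\mathsf d(n,j)^2\le C\epsilon_n,\qquad\epsilon_n=\frac1n+R_n-R_\infty+n\gamma_nG_n.\tag{20}$$

**Step 2: extension to long windows.** Fix an integer $K\ge2$. Since $\sum_n\gamma_nG_n<\infty$, we have $N^{-1}\sum_{N\le n<KN}\epsilon_n\to0$.

Split $[N,KN)$ into a bounded number of consecutive blocks, with lengths between $\sigma N/4$ and $\sigma N/2$. By (20), the average of $\mathsf d(n,j)$ over two equal or adjacent blocks tends to $0$. By the triangle inequality, the same holds for any two blocks. Hence there are indices $n_\star=n_\star(N)$ such that

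$$\frac1N\sum_{N\le j<KN}\mathsf d(n_\star,j)\to0.\tag{21}$$

**Step 3: some particles gain weight throughout the window.** Let $f=f_{n_\star}$. By Lemma 2, $f(\theta^\star)\ge2\delta$ at some $\theta^\star$ in the support of $\zeta$. Thus $f\ge3\delta/2$ on a ball $B_N\subset B$ centred at $\theta^\star$, whose radius $\rho$ does not depend on $N$ or $K$.

For a particle with $\theta_N\in B_N$, (1) and (17) give

$$f(\theta_{j+1})\ge f(\theta_j)+\gamma_j\nabla f(\theta_j)\cdot\nabla f_j(\theta_j)-\tfrac12\gamma_j^2|\nabla f_j(\theta_j)|^2\ge f(\theta_j)-C\gamma_j\mathsf d(n_\star,j).$$

By (21) and $\gamma_j\le C/N$, we get $f(\theta_j)\ge3\delta/2-o(1)$ throughout the window. Using (17) and (21) once more, $\sum_{N\le j<KN}f_j(\theta_j)\ge\delta(K-1)N$ for large $N$. Then (4) implies

$$\mu_N(B_N)\le e^{-\eta\delta(K-1)N}.\tag{22}$$

**Step 4: a lower bound on the same mass.** As $\gamma_n<1$, the map $T_n$ is the gradient of a strongly convex function, so it is onto. Let $\theta_1,\dots,\theta_N$ be a particle with $\theta_N=\theta^\star$. Each $T_n$ is $(1+C\gamma_n)$-Lipschitz. Hence all particles that start within $\rho N^{-C}$ of $\theta_1$ stay within $\rho$ of this particle up to time $N$.

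In case (a), $|\theta_1|\le C\log N$ and $f_n\ge-C$.

In case (b), let $\rho_0$ be the radius of $B$. The formula for $T_n$ gives $|\theta_n|+\rho_0\le(|\theta_{n+1}|+\rho_0)/(1-\gamma_n)$. So $|\theta_n|\le C(N/n)^s$ for some $s<\frac12$, and $\sum_{n\le N}(1+|\theta_n|^2)\le CN$.

In both cases, (A2) gives these particles initial mass at least $e^{-CN}$, and their weights are multiplied by at least $e^{-CN}$ before time $N$. Thus $\mu_N(B_N)\ge e^{-C'N}$ with $C'$ independent of $K$. This contradicts (22) for large $K$, so $R_\infty=R^\star$.

**Step 5: finitely many components.** Almost surely, $\mu_1^J\to\mu_1$ weakly. Under (a) or (b), weak convergence of $\mu$ implies convergence of $R(\mu)$ and locally uniform convergence of $f_\mu$ and $\nabla f_\mu$, with $f_\mu$ uniformly bounded above. The map (3) is therefore weakly continuous, and $R(\mu_N^J)\to R_N$ for each $N$. By monotonicity,

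$$\limsup_{J\to\infty}\lim_{n\to\infty}R(\mu_n^J)\le R_N .$$

Letting $N\to\infty$ completes the proof. ∎
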